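\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{lrs}{Lifting theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REL}{\mathrm{REL}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Low-rank Sparse PCA through Convex Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spannogram algorithm finds the $k$-sparse principal component of an $n\times n$ positive semidefinite matrix of constant rank in polynomial time. We ask whether a convex relaxation can do the same, and we prove that it cannot. For $k$ a constant fraction of $n$, every semidefinite relaxation with relative error $n^{-3}$ on all matrices of rank four has size $n^{\Omega(\sqrt{\log n})}$. The bound is unconditional, and it covers every relaxation whose feasible set depends only on $n$ and $k$.

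Quasi-polynomial size is also sufficient. We construct one linear program of size $\exp(O(d\log^4(n/\epsilon)))$ that has relative error $\epsilon$ on all matrices of rank $d$. The sum-of-squares hierarchy does far worse: already at rank three, it needs degree $n^{\Omega(1)}$ to reach inverse-polynomial error.
\end{abstract}

\section{Introduction}

The leading principal component of a positive semidefinite (PSD) matrix $A$ is the unit vector that maximizes $x^TAx$. This maximization has an exact convex form, in which $xx^T$ is replaced by a PSD matrix of trace one. Once $x$ is required to be sparse the problem becomes NP-hard, and no such form is expected. Two of the main responses have been to relax the problem to a semidefinite program (SDP), and to exploit low rank. We study whether the first approach can reproduce the guarantee of the second.

\subsection{Sparse PCA and its relaxations}

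Let $\mathbb S_k$ be the set of unit vectors in $\R^n$ with at most $k$ nonzero entries, and let
\[
\OPT(A)=\max_{x\in\mathbb S_k}x^TAx .
\]
Suppose that $A=VV^T$, where $V$ has a constant number $d$ of columns. Then some optimal support has the form $\mathcal I_k(Vc)$, the positions of the $k$ largest absolute entries of $Vc$. The \emph{spannogram} lists the $O(n^d)$ candidates \citep{APK}. \citet{PDK} run it on the leading eigenvectors of an arbitrary PSD matrix, and prove that it loses at most the eigenvalue $\lambda_{d+1}$. They also remark that their method involves no convex optimization. Could a convex relaxation have given the same guarantee?

A \emph{relaxation} is a convex set $K$ of symmetric matrices that contains $xx^T$ for all $x\in\mathbb S_k$. Its value is
\[
\REL_K(A)=\sup_{X\in K}\langle A,X\rangle .
\]
It has \emph{size} $s$ if it is an affine image of the solution set of an $s\times s$ linear matrix inequality together with any number of linear equations. A linear program (LP) with $s$ inequalities is the diagonal case. We call $K$ \emph{$(d,\epsilon)$-tight} if
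\[
\REL_K(A)\le(1+\epsilon)\OPT(A)\quad\text{for all PSD $A$ of rank at most $d$.}
\]
The set $K$ may depend on $n,k,d,\epsilon$ in any way, but not on $A$. This is the usual model of extended formulations. Some restriction of this kind is necessary, since otherwise one could solve the instance before writing the program down.

\subsection{Overview of main results}

\subsubsection{No polynomial-size relaxation at rank four}
Let $h=\min\{k,n-k\}$. We show that every $(4,k^{-3})$-tight relaxation has size $h^{\Omega(\sqrt{\log h})}$. The hard matrices are explicit, and the spannogram solves them exactly. In particular, at linear sparsity no polynomial-size SDP has error bounded by a multiple of $\lambda_5$, however large the multiple.

\subsubsection{A quasi-polynomial LP at every constant rank}
We give a $(d,\epsilon)$-tight LP of size $\exp(O(d\log^4(n/\epsilon)))$. At inverse-polynomial accuracy, the cost of replacing the spannogram by a relaxation is therefore quasi-polynomial. The supports $\mathcal I_k(Vc)$ play no part in defining the LP, but they drive its analysis.

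\subsubsection{Sum-of-squares at rank three}
The sum-of-squares hierarchy is exact at rank one. At rank three we show that it needs degree $n^{\Omega(1)}$, and hence size $\exp(n^{\Omega(1)})$, to reach an accuracy that our LP reaches in quasi-polynomial size.

\subsection{Related Work}

The enumeration behind the spannogram was developed for binary quadratic forms by \citet{KL} and carried over to sparse PCA by \citet{APK}. \citet{DP} extended polynomial-time solvability at fixed rank to several components.

Semidefinite relaxations of sparse PCA begin with \citet{DEJL}. Stronger ones appear in \citet{KTR} and in \citet{CL}, who also bound their relaxation gap in terms of the rank. Limitations are known for the basic SDP \citep{KNV,CPR} and for sum-of-squares \citep{MW,HKP}. Those results concern particular relaxations and matrices whose rank grows with $n$. We know of no earlier superpolynomial lower bound at constant rank.

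Size lower bounds rest on the factorization theorem of \citet{Yan} and its conic version \citep{GPT}. \citet{LRS} convert sum-of-squares degree into SDP size, and we use their theorem as a black box. Exponential bounds for constraint satisfaction were obtained recently by \citet{KoL}. The best-known tractable problem without a small formulation is perfect matching, for LPs by \citet{Rot} and for SDPs by a recent preprint \citep{OAI}.

Our rank-four instance starts from the knapsack polynomial of \citet{Gri}; see also \citet{LPWY}. Knapsack corresponds to maximizing a \emph{concave} rank-one form, and the diagonal shift that makes this form PSD destroys its low rank. The new step is a degree bound for maximizing a \emph{convex} form of constant rank. Our rank-three proof uses Markov's inequality in the manner of \citet{NS}.

Our LP is a lift in the style of \citet{SA}, applied to discretized entries and prefix counts. We analyze it by conditioning, as in \citet{BRS} and \citet{GS}. Their level is polynomial in $1/\epsilon$, whereas ours is polylogarithmic. We also draw on the link between formulations and randomized protocols \citep{FFGT}, which \citet{BFHS} used to obtain quasi-polynomial LPs for knapsack covers.

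\section{Sparse PCA through Convex Relaxations}

\subsection{Proposed Relaxation}\label{sec:lp}

Fix $\epsilon\in(0,1/2)$ and a level $D\ge2$. We write $[i]=\{1,\dots,i\}$.

\textbf{Step 1:} \emph{Discretize.}\\
Let $Q=\lceil 2n^2/\epsilon\rceil$ and $\Xi=\frac1Q\mathbb Z\cap[-1,1]$. Let $\Omega$ be the set of pairs $(S,x)$, where $S\subseteq[n]$, $|S|=k$, and $x\in\Xi^n$ vanishes outside $S$.

\textbf{Step 2:} \emph{Form cells.}\\
The answer to \emph{query} $i\in[n]$ is the pair $(x_i,|S\cap[i]|)$. A \emph{$D$-cell} is a subset of $\Omega$ obtained by fixing the answers to at most $D$ queries. Let $\mathcal F_D$ be the span of the indicator functions of the $D$-cells.

\textbf{Step 3:} \emph{Require nonnegative mass on each cell.}\\
A \emph{level-$D$ functional} is a linear map $\nu:\mathcal F_D\to\R$ with $\nu(1)=1$ and $\nu(1_C)\ge0$ for every $D$-cell $C$.

\textbf{Output:}
\[
K_D=\Big\{\nu(xx^T)+E:\ \nu\text{ has level }D,\ \ \nu(\|x\|^2)\le1,\ \ E=E^T,\ \ |E_{ij}|\le 2/Q\Big\}.
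\]
This is an LP of size $(n/\epsilon)^{O(D)}$. To see that it is a relaxation, round a vector of $\mathbb S_k$ towards zero and let $\nu$ be evaluation at the result.

\subsection{Approximation Guarantees}

Our main result limits all relaxations.

\begin{theo}\label{th:lower}
There is a constant $c_0>0$ such that, whenever $h=\min\{k,n-k\}$ is large enough, every $(4,k^{-3})$-tight relaxation has size at least $h^{c_0\sqrt{\log h}}$.
\end{theo}

The proof is in Appendix~\ref{app:lower}. It finds a concave quadratic on the hypercube whose quadratic part has rank three and whose sum-of-squares degree is at least logarithmic. It then hides this function among the features.

\begin{theo}\label{th:upper}
For all $n,k,d$ and $\epsilon\in(0,1/2)$, there is a level $D=O(d\log^3(n/\epsilon))$ at which $K_D$ is $(d,2\epsilon)$-tight. Its size is $\exp(O(d\log^4(n/\epsilon)))$.
\end{theo}

The proof is in Appendix~\ref{app:upper}. Together, the two theorems answer our question.

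\begin{cor}
Fix $d\ge4$ and $\delta\in(0,1)$, and let $k=\lfloor\delta n\rfloor$. The least size of a relaxation that satisfies
\[
\REL_K(A)\le(1+n^{-3})\OPT(A)+\lambda_{d+1}(A)\quad\text{for all PSD }A
\]
lies between $\exp(\Omega(\log^{3/2}n))$ and $\exp(O(\log^4n))$.
\end{cor}
\begin{proof}
Such a relaxation is $(4,k^{-3})$-tight, which gives the lower bound. For the upper bound, intersect $K_D$ with $\{X\succeq0,\ \operatorname{tr}X=1\}$. If $A_d$ is the rank-$d$ spectral truncation of $A$, then $\langle A-A_d,X\rangle\le\lambda_{d+1}$ on this set, and $\OPT(A_d)\le\OPT(A)$.
\end{proof}

For the last result, encode the support by a binary vector:
\[
\mathcal V=\Big\{(x,z):\ z\in\{0,1\}^n,\ \textstyle\sum_iz_i=k,\ x_i=z_ix_i\text{ for all }i,\ \|x\|=1\Big\}.
\]
Let $\SOS_r(A)$ be the infimum of all $\Lambda$ such that $\Lambda-x^TAx$ agrees on $\mathcal V$ with a sum of squares of polynomials of degree at most $r$ in $(x,z)$.

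\begin{theo}\label{th:sos}
Let $N$ be large, $n=12N+7$ and $k=6N+4$. There is a PSD matrix $A$ of rank three such that $\SOS_r(A)\ge(1+n^{-5})\OPT(A)$ for all $r\le n^{1/17}$.
\end{theo}

The proof is in Appendix~\ref{app:sos}.

\section{The Hard Instances}

We describe the instances in order of rank, after noting why rank one causes no difficulty.

\subsection{Rank-$1$ case}
Let $A=vv^T$, let $z^0$ be the indicator of $\mathcal I_k(v)$, and let $\tau$ be the $k$th largest value of $v_i^2$. Lagrange's identity gives, on $\mathcal V$,
\[
\OPT(A)-(v^Tx)^2=\sum_i|v_i^2-\tau|\,(z_i-z_i^0)^2+\sum_{i<j}(z_iv_ix_j-z_jv_jx_i)^2 .
\]
Hence $\SOS_2$ is exact. This certificate is built around a single candidate support. At higher rank we will make many candidates optimal at once, so that a certificate must nearly vanish on all of them.

\subsection{Rank-$3$ case}\label{sec:three}
Let $o=\frac13(1,1,1)^T$ and $\Pi=\{c\in\R^3:o^Tc=1\}$. For $j\in[3]$ and integers $|i|\le N$, the \emph{line} $e=(j,i)$ is the zero set in $\Pi$ of $\rho_e(c)=c_j-6i$. These $m=6N+3$ lines form a patch of the tiling of the plane by triangles and hexagons. For all $c\in\Pi$,
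\begin{equation}\label{eq:gain}
\sum_e\big(3-\rho_e(c)^2\big)_+\le6 .
\end{equation}
Indeed, at most one line of each direction $j$ contributes. If three lines contribute, their residuals $\rho_e$ add up to an odd multiple of $3$, so their squares add up to at least $3$.

Let $U$ have the following $n=2m+1$ rows: one row $N^2o$; a row $u_e=\mathbf e_j-6i\,o$ for each line $e=(j,i)$; and a \emph{spare} row $\sqrt3\,o$ for each line. Here $\mathbf e_j$ is a standard basis vector, so $u_e^Tc=\rho_e(c)$ on $\Pi$. Put
\[
B=(N^4+6)\,oo^T+\sum_eu_eu_e^T,\qquad A=UB^{-1}U^T,\qquad k=m+1 .
\]
For $c\in\Pi$ and $|S|=k$, inequality \eqref{eq:gain} gives
\[
\sum_{a\in S}(Uc)_a^2\le3k+\sum_{a=1}^n\big((Uc)_a^2-3\big)_+=N^4+\sum_e\rho_e^2+\sum_e(3-\rho_e^2)_+\le c^TBc .
\]
By scaling and continuity, the outer inequality holds for all $c\in\R^3$. Thus $\OPT(A)\le1$.

Equality holds in \eqref{eq:gain} at each corner of a triangle, where two lines contribute. It also holds at each center of a triangle, where three contribute. A low-degree certificate will be unable to accommodate both counts.

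\subsection{Rank-$4$ case}\label{sec:four}
Let $N=2^L$, and take $4N$ binary variables $w_{j,i}$, with $j\in[4]$ and $i\in[N]$. Put $t_j=\sum_iw_{j,i}$ and $\sigma=t_1+t_2+t_3+t_4-N$, and define
\begin{equation}\label{eq:f}
f(w)=\sigma(\sigma-1)+8\sum_{j=1}^4\Big(\sum_{i=1}^Ni\,w_{j,i}-\frac{t_j(t_j+1)}2\Big).
\end{equation}
The first term is the knapsack polynomial. The $j$th bracket counts the pairs in row $j$ in which a zero precedes a one, so it lies in $[0,N^2/4]$. Therefore $0\le f\le17N^2$.

The brackets make $f$ concave. Let $a_1,\dots,a_4\in\{\pm1\}^3$ be the vertices of a regular tetrahedron. Then $\|\sum_jt_ja_j\|^2=4\sum_jt_j^2-(\sum_jt_j)^2$, and expanding \eqref{eq:f} gives
\begin{equation}\label{eq:concave}
f(w)=N(N+1)-\sum_{j,i}b_{j,i}w_{j,i}-\Big\|\sum_{j,i}w_{j,i}a_j\Big\|^2,\qquad b_{j,i}=2N+5-8i .
\end{equation}

Now choose a set $R\subseteq[h]$ of $4N$ features and identify them, in order, with the variables $w_{j,i}$. For a small $\theta>0$, give the feature $(j,i)$ the row
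\[
\Big(1+\frac{\theta\,b_{j,i}}{2k},\ \sqrt\theta\,a_j\Big)\in\R^4 ,
\]
and give every other feature the row $(1,0,0,0)$. Let $A_R$ be the Gram matrix of these $n$ rows. To first order in $\theta$, sparse PCA on $A_R$ minimizes $f$. The spannogram can read $R$ from its input, whereas a relaxation has to serve all choices of $R$ with one feasible set.

\section{Conclusions}

From rank four on, no polynomial-size relaxation matches the spannogram, and quasi-polynomial size comes within any inverse-polynomial error of it. Our lower bounds concern errors of that order, and they do not exclude small relaxations with a fixed constant error. We have not decided ranks two and three for general relaxations, or rank two for sum-of-squares. The exact power of $\log n$, between $3/2$ and $4$, also remains open.

\section*{Appendix}
\appendix

\section{The size bound at rank four}\label{app:lower}

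We use the notation of Section~\ref{sec:four}, and we set $\eta=10^{-4}$.

\textbf{Third differences.}
For $t\in\{0,\dots,N\}^4$, let $w(t)$ be the point with $w_{j,i}=1$ exactly when $i\le t_j$. The brackets in \eqref{eq:f} vanish at these points. Let
\[
\mathcal T=\Big\{t\in[N]^4:\ \sum_jt_j=N+3\Big\},\qquad|\mathcal T|=\binom{N+2}3\ge\frac{N^3}6 .
\]
For a variable $w_e$, write $\partial_eP=P|_{w_e=1}-P|_{w_e=0}$. For a set $J$ of variables, let $\partial_J$ be the composition of these operators. For $t\in\mathcal T$ and $l\in[4]$, put
\[
J(t,l)=\{(j,t_j):j\ne l\},\qquad\Delta_l(t)=(\partial_{J(t,l)}P)(w(t)).
\]
The map $(t,l)\mapsto J(t,l)$ is injective, because three coordinates of $t\in\mathcal T$ determine the fourth.

Parseval's identity bounds the third differences of $P$ at a uniformly random point. The points $w(t)$ are far from typical, but a hierarchical distribution transfers the bound to them at a small cost.

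\begin{lem}\label{lem:third}
Every vector-valued polynomial $P$ of degree at most $r$ on $\{0,1\}^{4N}$ satisfies
\[
\sum_{t\in\mathcal T}\sum_{l=1}^4\|\Delta_l(t)\|^2\le80\cdot2^{12r}\sqrt N\,\max_w\|P(w)\|^2 .
\]
\end{lem}
\begin{proof}
Place the variables of each row, in order, at the leaves of a complete binary tree of depth $L$. Mark all leaves, and mark each other node independently with probability $p=1/32$. Give every node an independent fair bit. Let $W_{j,i}$ be the bit of the first marked node on the path from the root to the leaf $(j,i)$. Call a leaf \emph{free} if no node above it is marked. Let $\mathcal E_t$ be the event that the four leaves $(j,t_j)$ are free. It has probability $(1-p)^{4L}$.

Given $\mathcal E_t$, the vector $W$ splits into $4L+4$ independent blocks. These are the four leaves and the $4L$ subtrees that hang off their paths. The point $w(t)$ is constant on each block, so $W$ agrees with it on any given block with probability at least $p/2$.

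For each block, take an orthonormal basis of functions for its distribution that contains the constant $1$. At an atom, the squares of the basis functions add up to the reciprocal of the atom's probability. At $w(t)$ this sum is thus at most $2/p$. A polynomial $g$ of degree at most $r$ expands into products of basis functions with at most $r$ nonconstant factors. By Cauchy--Schwarz,
\begin{align}
\|g(w(t))\|^2&\le\sum_{a\le r}\binom{4L+4}a\Big(\frac2p\Big)^a\,\E\big[\|g(W)\|^2\mid\mathcal E_t\big]\nonumber\\
&\le\Big(\frac2{p^2}\Big)^r\frac{(1+p)^{4L+4}}{(1-p)^{4L}}\,\E\big[1_{\mathcal E_t}\|g(W)\|^2\big].\label{eq:point}
\end{align}

Next, condition on everything except the bits at the leaves. The free coordinates of $W$ are then independent fair bits, and the other coordinates are fixed. Parseval's identity for this restriction of $P$ gives
\[
\sum_{J}\E\|\partial_JP(W)\|^2\le4^3\binom r3\max_w\|P(w)\|^2 ,
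\]
where $J$ runs over the triples of free leaves. On $\mathcal E_t$, the set $J(t,l)$ is such a triple. Apply \eqref{eq:point} to $g=\partial_{J(t,l)}P$ and sum over $(t,l)$. The lemma follows from $2/p^2=2^{11}$, $\binom r3\le2^r$, $(33/31)^4<\sqrt2$ and $64(33/32)^4<80$.
\end{proof}

\begin{lem}\label{lem:degree}
For large $L$, the function $f+\eta$ is not a sum of squares of polynomials of degree at most $r=\lfloor L/25\rfloor$ on $\{0,1\}^{4N}$.
\end{lem}
\begin{proof}
Suppose that $f+\eta=\|P\|^2$, with $P$ of degree at most $r$. Fix $t\in\mathcal T$, and put $P_I=P(w(t-1_I))$ for $I\subseteq[4]$. At this point $\sigma=3-|I|$. So for $|I|=0,1,2,3$, the value $\|P_I\|^2$ is $6+\eta$, $2+\eta$, $\eta$, $\eta$, respectively. Since $\Delta_l=\sum_{I\not\ni l}(-1)^{|I|}P_I$, we have
\[
\big\|(\Delta_1+\Delta_2+\Delta_3-2\Delta_4)-(P_\emptyset-3P_{\{4\}})\big\|\le20\sqrt\eta=0.2 .
\]
Also $\|P_\emptyset-3P_{\{4\}}\|\ge3\sqrt2-\sqrt{6+\eta}>1.7$. By Cauchy--Schwarz, $\sum_l\|\Delta_l\|^2\ge1.5^2/7>1/4$. Summing over $t$ and using Lemma~\ref{lem:third} gives
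\[
N^3/24\le80\cdot N^{12/25}\cdot\sqrt N\cdot18N^2 ,
\]
which fails for large $N$.
\end{proof}

\textbf{From degree to size.}
The \emph{PSD rank} of a nonnegative matrix $M$ is the least $s$ for which $M_{ab}=\langle Y_a,Z_b\rangle$ with $s\times s$ PSD matrices $Y_a,Z_b$. It is subadditive. We use the following result of \citet[Theorem~3.8]{LRS}, in which expectations are uniform.

\begin{lrs}
Let $g:\{0,1\}^m\to[0,1]$, $r\ge1$ and $\gamma\in(0,1]$. Suppose that $\psi:\{0,1\}^m\to\R$ satisfies $\E\psi=1$, $\E[\psi g]<-\gamma$, and $\E[\psi q^2]\ge0$ for all $q$ of degree at most $r$. For $h\ge2m$, let $M(R,z)=g(z_R)$, where $R$ runs over the $m$-subsets of $[h]$ and $z\in\{0,1\}^h$. Then, for a universal constant $c_1>0$, the PSD rank of $M$ is at least
\[
\Big(\frac{c_1\gamma h}{rm^2\|\psi\|_\infty\log h}\Big)^{r/2}\Big(\frac\gamma{\|\psi\|_\infty}\Big)^{3/2}\sqrt{\E g}\,.
\]
\end{lrs}

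\begin{lem}\label{lem:rank}
Let $L=\lfloor\sqrt{\log_2h}\rfloor$, so that $N=h^{o(1)}$. The matrix with entries $f(z_R)+\eta/2$ has PSD rank $h^{\Omega(\sqrt{\log h})}$.
\end{lem}
\begin{proof}
Take $r$ as in Lemma~\ref{lem:degree}. The sums of squares of degree-$r$ polynomials on the cube form a closed cone. Hence some linear functional $\varphi$ on polynomials of degree at most $2r$ is nonnegative on this cone and has $\varphi(f+\eta)<0$.

A Walsh character $\chi$ of degree at most $2r$ is a product $\chi'\chi''$ of characters of degree at most $r$. Since $(\chi'\pm\chi'')^2=2\pm2\chi$, we get $|\varphi(\chi)|\le\varphi(1)$. So $\varphi(1)>0$, and we normalize it to $1$. The function $\psi=\sum_{\deg\chi\le2r}\varphi(\chi)\chi$ represents $\varphi$, and $\|\psi\|_\infty\le(4N+1)^{2r}\le h^{0.1}$ for large $h$.

Apply the lifting theorem with $m=4N$, $g=(f+\eta/2)/(18N^2)$ and $\gamma=\eta/(36N^2)$. Since $\E g\ge\gamma=h^{-o(1)}$, the PSD rank is at least $h^{0.4r-0.2}$ for large $h$.
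\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $L$ as in Lemma~\ref{lem:rank} and $\theta=\eta/(800N^2)$. Regard $b$ as a vector in $\R^n$ supported on $R$. For large $h$ we have $\|b\|\le12N^{3/2}\le\sqrt k$.

Let $|S|=k$, let $u=1_S/\sqrt k$, and let $w$ be the restriction of $1_S$ to $R$. By \eqref{eq:concave},
\begin{equation}\label{eq:flat}
u^TA_Ru=k+\frac\theta k\big(N(N+1)-f(w)\big)+\frac{\theta^2(b^T1_S)^2}{4k^3}.
\end{equation}
The last term is at most $\theta^2/(4k)$. The principal submatrix of $A_R$ on $S$ equals $kuu^T+E$, where the operator norm satisfies $\|E\|\le\theta+\theta^2+12N\theta\le14N\theta$. If a unit vector $x$ supported on $S$ makes an angle $\alpha$ with $u$, then $xx^T-uu^T$ has trace norm $2|\sin\alpha|$. Hence
\[
x^TA_Rx-u^TA_Ru\le-k\sin^2\alpha+2\|E\|\,|\sin\alpha|\le\|E\|^2/k .
\]
Since $f\ge0$ and $200N^2\theta=\eta/4$, it follows that
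\[
\OPT(A_R)\le k+\frac\theta k\Big(N(N+1)+\frac\eta4\Big)\le2k .
\]
Let $K$ be $(4,k^{-3})$-tight and of size $s$. For large $h$ we have $2/k\le\theta\eta/4$, so for every $R$,
\[
\REL_K(A_R)\le\Lambda:=k+\frac\theta k\Big(N(N+1)+\frac\eta2\Big).
\]

We now use the standard factorization argument. Restrict the matrix inequality that defines $K$ to the affine hull of its solutions, and compress it to the span of the ranges of its feasible matrices. It becomes strictly feasible. SDP duality then writes $\Lambda-\langle A_R,X\rangle$ as a nonnegative constant plus the inner product of a PSD matrix $Y_R$ with the PSD matrix that lifts $X$. Thus the matrix $(\Lambda-x^TA_Rx)$, indexed by $R$ and $x\in\mathbb S_k$, has PSD rank at most $s+1$.

For $z\in\{0,1\}^h$, let $u_z$ be the normalized indicator of the $k$-set
\[
\{i:z_i=1\}\cup\{h+i:z_i=0\}\cup\{2h+1,\dots,h+k\}\subseteq[n].
\]
By \eqref{eq:flat},
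\[
\frac\theta k\Big(f(z_R)+\frac\eta2\Big)=\big(\Lambda-u_z^TA_Ru_z\big)+\frac{\theta^2}{4k^3}\Big(\sum_{i\le h}b_iz_i\Big)^2 .
\]
The last matrix has PSD rank at most $h$. Lemma~\ref{lem:rank} now gives $s+1+h\ge h^{\Omega(\sqrt{\log h})}$.
\end{proof}

\section{Analysis of the linear program}\label{app:upper}

We use the notation of Section~\ref{sec:lp}. A function on $\Omega$ has \emph{depth} $D$ if a decision tree computes it with at most $D$ queries. Such a function lies in $\mathcal F_D$. If it is nonnegative, then so is its value under every level-$D$ functional.

Let $\nu$ have level $D$, and let $C$ be a $D'$-cell. If $\nu(1_C)>0$, then $\nu_C(g)=\nu(1_Cg)/\nu(1_C)$ is a functional of level $D-D'$. If $\nu(1_C)=0$, then $\nu(1_Cg)=0$ for all $g\in\mathcal F_{D-D'}$, because $0\le\nu(1_C1_{C'})\le\nu(1_C)$ for every $(D-D')$-cell $C'$. We omit such cells from sums.

\textbf{Pairing two supports.}
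The prefix counts allow a short decision tree to pair an unknown support with a known one.

\begin{lem}\label{lem:pair}
Fix a $k$-set $S_0$. For each $k$-set $S$ there is a bijection $\phi_S:S_0\to S$ that fixes $S\cap S_0$ pointwise and has the following property. Given $i\in[n]$, a decision tree with $O(\log n)$ queries finds the pair that contains $i$, or reports that there is none.
\end{lem}
\begin{proof}
Split $[n]$ into a balanced binary tree of intervals. Two queries give the \emph{surplus} $|S\cap I|-|S_0\cap I|$ of an interval $I$. We attach to $I$ a list of unpaired elements whose length is the absolute value of the surplus. Its elements come from $S\setminus S_0$ if the surplus is positive, and from $S_0\setminus S$ if it is negative.

At a leaf, the list is forced. At an inner node whose children have surpluses of opposite signs, pair their two lists position by position and keep what remains of the longer one. At any other inner node, concatenate the two lists. The root has surplus zero, so every element of the symmetric difference is paired.

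The surpluses of the two children determine how list positions change at a node. We can therefore follow $i$ upwards until it is paired, and then follow the position of its partner down to a leaf.
\end{proof}

\textbf{Moves from a candidate support.}
Let $A=VV^T$, where $V$ has rows $v_i\in\R^d$, and scale so that $\OPT(A)=1$. Then $\|v_i\|\le1$. For $c\in\R^d$, define
\[
y=V^Tx,\qquad F=\|x\|^2-\|y\|^2,\qquad G_c=F+\|y-c\|^2=\|x\|^2-2(Vc)^Tx+\|c\|^2 .
\]
We have $F\ge0$ at every $k$-sparse $x\in\R^n$. Our aim is to show that $\nu(F)\ge-\epsilon$.

Fix $c$ with $\|c\|\le n$. Let $u=Vc$, and let $S_0=\mathcal I_k(Vc)$, with ties broken arbitrarily. Let $x^0$ equal $u$ on $S_0$ and zero elsewhere. Put $y^0=V^Tx^0$, $g_0=G_c(x^0)\ge0$ and $\sigma=\sqrt{g_0+\epsilon}$.

A \emph{move} is a triple $e=(i,j,\xi)$, where $i\in S_0$, $\xi\in\Xi$, and either $j=i$ or $j\notin S_0$. It deletes the entry at $i$ and writes $\xi$ at $j$. This changes $y$ and $G_c$, respectively, by
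\[
\alpha_e=\xi v_j-u_iv_i\qquad\text{and}\qquad\kappa_e=(\xi-u_j)^2+u_i^2-u_j^2\ge0 .
\]
The moves are the edges of a bipartite multigraph, whose two sides are $S_0$ and a separate copy of $[n]$. Applying a matching $M$ to $x^0$ gives a $k$-sparse vector with
\begin{equation}\label{eq:moves}
y=y^0+\sum_{e\in M}\alpha_e,\qquad G_c=g_0+\kappa(M).
\end{equation}
Here $\kappa(M)=\sum_{e\in M}\kappa_e$, and we use the same notation for other weights. Put $\ell_e=\|\alpha_e\|/\sqrt{8\pi d}$. Put $\omega_e=\ell_e^2/(\kappa_e+\sigma\ell_e)$, with $\omega_e=0$ when $\ell_e=0$.

\begin{lem}\label{lem:match}
Every matching $M$ satisfies $\ell(M)^2\le g_0+\kappa(M)$ and $\omega(M)\le2\ln(1+n^2/\sqrt\epsilon)$.
\end{lem}
\begin{proof}
Every $k$-sparse vector satisfies $\|y-c\|^2\le G_c$. By \eqref{eq:moves} and the triangle inequality, each $M'\subseteq M$ has $\|\sum_{e\in M'}\alpha_e\|\le2\sqrt{g_0+\kappa(M)}$. For $\zeta\in\R^d$, take $M'=\{e\in M:\zeta^T\alpha_e>0\}$ to get
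\[
\sum_{e\in M}(\zeta^T\alpha_e)_+\le2\|\zeta\|\sqrt{g_0+\kappa(M)} .
\]
Averaging over a standard Gaussian $\zeta$ proves the first claim.

For the second, discard the moves with $\ell_e=0$, and number the rest so that $\beta_a=\kappa_a/\ell_a$ is nondecreasing. Let $L_a=\ell_1+\dots+\ell_a$. The first claim, applied to the first $a$ moves, gives $L_a^2\le\sigma^2+\beta_aL_a$. Hence $L_a\le\sigma+\beta_a$, and
\[
\omega_a=\frac{\ell_a}{\sigma+\beta_a}\le\frac{2\ell_a}{\sigma+L_a}\le2\ln\frac{\sigma+L_a}{\sigma+L_{a-1}} .
\]
The sum telescopes. Finally, $\sigma\ge\sqrt\epsilon$, and $\ell(M)\le n^2$ because $\|\alpha_e\|\le1+n$.
\end{proof}

\textbf{One round of conditioning.}
For a functional $\nu$, let $\Gamma(\nu)=\min_c\nu(G_c)$. The minimum is attained at $c=\nu(y)$, which has norm at most $n$.

\begin{lem}\label{lem:round}
There is $D_0=O(d\log^2(n/\epsilon))$ with the following property. If $\nu$ has level at least $D_0+2$, then $\Gamma(\nu)\ge0$, and the leaves $C$ of some decision tree of depth $D_0$ satisfy
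\[
\sum_C\nu(1_C)\,\Gamma(\nu_C)\le\nu(F)+\tfrac12\big(\Gamma(\nu)+\epsilon\big).
\]
\end{lem}
\begin{proof}
Take $c=\nu(y)$. For $(S,x)\in\Omega$, the matching
\[
M(S,x)=\{(i,\phi_S(i),x_{\phi_S(i)}):i\in S_0\}
\]
turns $x^0$ into $x$. Let $\chi_e$ be the indicator that $e\in M(S,x)$, and let $\mu_e=\nu(\chi_e)$. By Lemma~\ref{lem:pair}, the edge of $M(S,x)$ at any given vertex is a function of depth $O(\log n)$. So $\mu\ge0$, and $\mu$ sums to at most $1$ at each vertex. Since the graph is bipartite, $\mu$ is a convex combination of matchings.

By \eqref{eq:moves}, $\Gamma(\nu)=g_0+\sum_e\mu_e\kappa_e\ge0$. Lemma~\ref{lem:match} gives $\sigma\ell(M)\le\sigma^2+\kappa(M)$ for every matching, and therefore
\begin{equation}\label{eq:cost}
\sum_e\mu_e(\kappa_e+\sigma\ell_e)\le\sigma^2+2\sum_e\mu_e\kappa_e\le2\big(\Gamma(\nu)+\epsilon\big).
\end{equation}

Let $H=1+2\ln(1+n^2/\sqrt\epsilon)$. By Lemma~\ref{lem:match} and LP duality for weighted bipartite matching, there are positive vertex weights of total $H$ such that $p_e\ge\omega_e$ for all $e$. Here $p_e$ is the sum of the weights of the two endpoints of $e$.

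Draw a vertex with probability proportional to its weight. If $M(S,x)$ has an edge $e$ there, let $Z=H\alpha_e/p_e$. Otherwise let $Z=0$. For each draw, $Z$ has depth $O(\log n)$. Averaging over the draw gives two identities on $\Omega$:
\[
\E Z=y-y^0,\qquad\E\|Z\|^2=H\sum_e\chi_e\|\alpha_e\|^2/p_e .
\]
Since $\|\alpha_e\|^2/p_e\le8\pi d(\kappa_e+\sigma\ell_e)$, inequality \eqref{eq:cost} yields
\[
\nu(\E\|Z\|^2)\le16\pi dH\big(\Gamma(\nu)+\epsilon\big).
\]

Let $c'$ be $y^0$ plus the mean of $T=\lceil64\pi dH\rceil$ independent copies $Z_1,\dots,Z_T$. On $\Omega$ we have the identity $\E\|y-c'\|^2=\E\|Z_1-Z_2\|^2/(2T)$. For each draw, $2\|Z_1\|^2+2\|Z_2\|^2-\|Z_1-Z_2\|^2$ is nonnegative and has depth $O(\log n)$. Hence
\[
\E\,\nu(\|y-c'\|^2)\le\frac2T\,\nu(\E\|Z\|^2)\le\tfrac12\big(\Gamma(\nu)+\epsilon\big).
\]
Fix draws for which $\nu(\|y-c'\|^2)$ is at most its mean. Then $c'$ is computed by a tree of depth $D_0=O(T\log n)$, and it is constant on each leaf $C$. Thus $\sum_C\nu(1_C)\Gamma(\nu_C)\le\nu(F)+\nu(\|y-c'\|^2)$, as required.
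\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $J=\lceil\log_2(4/\epsilon)\rceil$ and $D=(J+1)D_0+2$. Let $\nu$ have level $D$ and $\nu(\|x\|^2)\le1$. Apply Lemma~\ref{lem:round} to $\nu$, then to each $\nu_C$, and so on for $J$ rounds. Let $\Gamma_j\ge0$ be the weighted average of $\Gamma$ after $j$ rounds. The weighted average of the values of $F$ remains $\nu(F)$. So
\[
\Gamma_0\le\nu(G_0)\le1,\qquad\Gamma_{j+1}\le\nu(F)+\tfrac12(\Gamma_j+\epsilon).
\]
If $\nu(F)<-\epsilon$, these inequalities give $\Gamma_J\le2^{-J}-\epsilon/2<0$, which is impossible. Hence
\[
\langle A,\nu(xx^T)\rangle=\nu(\|x\|^2)-\nu(F)\le1+\epsilon .
\]
Since $|A_{ij}|\le1$, the term $E$ in the definition of $K_D$ adds at most $2n^2/Q\le\epsilon$.
\end{proof}

\section{The degree bound at rank three}\label{app:sos}

We prove Theorem~\ref{th:sos} for the matrix $A$ of Section~\ref{sec:three}, which has $\OPT(A)\le1$. Suppose that $\Lambda-x^TAx=\|P(x,z)\|^2$ on $\mathcal V$, where $\Lambda=1+n^{-5}$ and $P$ has degree at most $r=O(N^{1/17})$. We may take $r$ even and positive. We derive a contradiction as $N\to\infty$. All estimates are uniform over $w\in\{0,1\}^m$ and over $c\in\Pi$ with $\|c\|_\infty\le15N$.

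\textbf{Restricting the certificate.}
Let $z$ select the row $N^2o$ and, for each line $e$, the row $u_e$ if $w_e=0$ or its spare row if $w_e=1$. Let $\xi$ be the entrywise product of $z$ and $Uc$. Then $(\xi/\|\xi\|,z)\in\mathcal V$ and $\|\xi\|^2=N^4+O(N^3)$. Put
\[
g(w,c)=c^TBc-\|\xi\|^2=6+\sum_ew_e\big(\rho_e(c)^2-3\big)=O(N^3).
\]
Completing the square gives $\xi^TA\xi\ge2\xi^TUc-c^TBc$, and $\xi^TUc=\|\xi\|^2$. So $\|\xi\|^2-\xi^TA\xi\le g(w,c)$. At $w=0$ we have $U^T\xi=Bc-6o$, and hence
\[
\|\xi\|^2-\xi^TA\xi=6-36\,o^TB^{-1}o=6-O(N^{-4}).
\]

Let $P_0$ and $P_1$ be the even and odd parts of $P$ in $x$. Averaging over $\pm x$ shows that $\|P_0\|^2+\|P_1\|^2=\Lambda-x^TAx$ on $\mathcal V$. By parity,
\[
Y(w,c)=N^{2-2r}\Big(\|\xi\|^rP_0(\xi/\|\xi\|,z),\ \ \|\xi\|^{r-1}P_1(\xi/\|\xi\|,z)\otimes\xi\Big)
\]
is a polynomial of degree $O(r)$ in $(w,c)$. It satisfies
\[
\|Y\|^2=(\|\xi\|^2/N^4)^{r-1}\big(\Lambda\|\xi\|^2-\xi^TA\xi\big).
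\]
The first factor is $1+O(r/N)$, and $(\Lambda-1)\|\xi\|^2=O(1/N)$. Therefore the scalar polynomial $p(w,c)=\langle Y(w,c),Y(0,c)\rangle$ has degree $O(r)$ and obeys
\begin{equation}\label{eq:p}
p(0,c)=6+O(r/N),\qquad|p(w,c)|=O\big(\sqrt{g(w,c)+1/N}\big)=O(N^{3/2}).
\end{equation}
We identify $w$ with a set of lines, and we write $p(w,c)=\sum_{I\subseteq w}p_I(c)$ for the multilinear expansion in $w$.

\textbf{A signed sum over triangles.}
A \emph{triangle} is a set $\Delta=\{e_1,e_2,e_3\}$ of lines $e_j=(j,i_j)$ with $i_1+i_2+i_3\in\{0,1\}$. There are $\Theta(N^2)$ triangles. With $i=(i_1,i_2,i_3)$, the center of $\Delta$ is $c_\Delta=6i\pm(1,1,1)$, and its corners are $c_\Delta^l=6i\pm3\mathbf e_l$. The sign is $+$ when the sum is $0$, and $-$ when it is $1$. Consider
\[
\Phi=\sum_\Delta\Big(\sum_{l=1}^3p(\Delta\setminus\{e_l\},c_\Delta^l)-2\,p(\Delta,c_\Delta)\Big).
\]
The function $g$ vanishes at every point in this sum. So \eqref{eq:p} gives $\Phi=O(N^{3/2})$. We now evaluate $\Phi$ again, grouping its terms by $|I|$.

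\emph{Terms with $|I|=0$.} Each triangle contributes $(3-2)\cdot6+O(r/N)$. The total is $\Theta(N^2)$.

\emph{Terms with $|I|=1$.} These add up to
\[
\sum_\Delta\sum_l\sum_{j\ne l}\big(p_{\{e_j\}}(c_\Delta^l)-p_{\{e_j\}}(c_\Delta)\big).
\]
The triangle $i$ of sum $0$ and the triangle $i+\mathbf e_l$ share their $l$th corner and the two lines through it. Their centers are symmetric about this corner. The corresponding terms combine into second differences of $p_{\{e_j\}}$ with a step of length $O(1)$. By \eqref{eq:p} and Markov's inequality on the square $|c_1|,|c_2|\le7N$, each second difference is $O(r^4N^{3/2}/N^2)$. Only $O(N)$ terms, at the boundary of the patch, have no partner. Each of these is $O(1)$ by \eqref{eq:p}. The total is $O(r^4N^{3/2})$.

\emph{Terms with $|I|\in\{2,3\}$.} These form a bounded number of sums
\begin{equation}\label{eq:high}
\sum_{i_1+i_2+i_3=s}p_{\{(j,i_j):j\in J\}}(6i+v),
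\end{equation}
where $s\in\{0,1\}$, the offset $v$, and the set $J\subseteq[3]$ with $|J|\ge2$ are fixed. By symmetry, assume that $1,2\in J$.

We first record a bound. Let $q$ be a multilinear polynomial of degree $O(r)$ with $|q|\le1$ on the cube, and let $\gamma_{j,i}$ be complex numbers of modulus at most $1$. Then
\begin{equation}\label{eq:markov}
\Big|\sum_{(i_j)_{j\in J}}q_{\{(j,i_j):j\in J\}}\prod_{j\in J}\gamma_{j,i_j}\Big|=O(r^6).
\end{equation}
For $\gamma_{j,i}\in[0,1]$, substitute $w_{j,i}=t_j\gamma_{j,i}$ into $q$. The result is bounded by $1$ for $t\in[0,1]^3$. The sum in \eqref{eq:markov} is its mixed derivative at $t=0$ in the variables $t_j$, $j\in J$. Markov's inequality in each variable gives the bound. For complex $\gamma$, split the real and imaginary parts into their positive and negative parts.

Now expand $p$ in products of Chebyshev polynomials of $c_1/(7N)$ and $c_2/(7N)$. There are $O(r^2)$ coefficients. Each is a polynomial in $w$ of degree $O(r)$, bounded by $O(N^{3/2})$. In \eqref{eq:high}, write the indicator of the constraint as
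\[
\int_0^1\exp\big(2\pi\sqrt{-1}\,\vartheta\,(i_1+i_2+i_3-s)\big)\,d\vartheta .
\]
For each coefficient and each $\vartheta$, the weights factor as in \eqref{eq:markov}. If $3\notin J$, the sum over $i_3$ contributes a Dirichlet kernel, whose $L^1$ norm is $O(\log N)$. So \eqref{eq:high} is $O(r^8N^{3/2}\log N)$.

Comparing the two evaluations of $\Phi$ gives $N^2=O(r^8N^{3/2}\log N)$. This is false for $r=O(N^{1/17})$, which proves Theorem~\ref{th:sos}.\qed

\end{document}
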